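# The Cost of Arbitrarily Small Asymmetry: High-Dimensional Lower Bounds for the Contracting Ellipsoid Subproblem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At an iterate $x$, Hammond and Magnanti's contracting ellipsoid method solves the subproblem $\min\{(y-x)^Tf(y):y\in C\}$. The method converges linearly for strictly monotone affine maps that are nearly symmetric. We ask how many exact solutions of this subproblem are needed to reduce the dual gap to $\varepsilon$ when $f$ is a nonlinear monotone map bounded by one, $C$ has diameter at most one, and the dimension is unrestricted. We allow any randomized algorithm that poses the subproblem at feasible points.

For symmetric Jacobians, we prove a lower bound of $(\frac12-o(1))\ln^2(1/\varepsilon)$, which the contracting ellipsoid method attains. Our main result shows that permitting any fixed positive relative asymmetry in the Jacobian raises the lower bound to $\varepsilon^{-2+o(1)}$. The subgradient algorithm attains this exponent with no symmetry assumption at all.

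**Keywords:** variational inequalities, asymmetric maps, dual gap function, lower bounds

## 1. Introduction

Let $C\subseteq R^n$ be compact and convex, and let $f$ be monotone and continuously differentiable on $C$. A point $x^*\in C$ solves the variational inequality VI(f,C) if $(x-x^*)^Tf(x^*)\ge0$ for every $x\in C$. The solutions are the zeros in $C$ of the nonnegative convex *dual gap function*

$$G(x)=\max\{(x-y)^Tf(y):y\in C\}\tag{1}$$

(see Auslender [1976]).

Hammond and Magnanti [1987] study two algorithms that solve subproblem (1) at each iteration. Their contracting ellipsoid method moves to the maximizer $y$. The subgradient algorithm takes a step in the direction $-f(y)$. The second method requires only monotonicity. They show that the first converges linearly if $f(x)=Mx-b$, the matrix $S=M+M^T$ is positive definite, and

$$\|S^{-1}M^T\|_S<1.\tag{2}$$

The left side of (2) is at least $1/2$, with equality exactly when $M$ is symmetric, so (2) is a near-symmetry condition. For nonlinear maps, they obtain local linear convergence of a linearized method when (2) holds for the Jacobian at the solution.

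Suppose that (2) holds for the Jacobian throughout $C$, and that we can solve the generally nonconvex problem (1) exactly. Does some algorithm then converge rapidly from an arbitrary starting point? Normalize the problem so that $\|f\|_2\le1$ and $C$ has diameter at most one. We count the subproblems, posed at feasible points, that are needed to obtain $G(x)\le\varepsilon$, in the worst case over all dimensions. Table 1 gives the answer.

| Bound on $\Vert S^{-1}M^T\Vert_S$ for all Jacobians $M$ | Subproblems needed as $\varepsilon\to0$ | Attained by |
|---|---|---|
| $1/2$ (symmetric maps) | $(\frac12+o(1))\ln^2(1/\varepsilon)$ | contracting ellipsoid method |
| any constant greater than $1/2$ | $\varepsilon^{-2+o(1)}$ | subgradient algorithm |

Table 1: Worst-Case Number of Subproblems in Unrestricted Dimension

The upper bounds in the table are elementary. Our contribution is the two lower bounds, Theorems 1 and 2. Both hold for randomized algorithms and for infinitely differentiable, uniformly monotone maps. We also show that, for any fixed positive asymmetry, merely halving the gap can require a number of subproblems polynomial in the condition number.

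Nemirovsky and Yudin [1983] prove a lower bound of order $\varepsilon^{-2}$ for convex minimization with local information. Recent lower bounds for monotone problems, such as that of Jiang and Yoon [2026], also concern local information. They do not apply to the global problem (1). On the algorithmic side, Díaz Millán [2026] studies exact and inexact oracles for (1) and obtains a gap of order $k^{-1/2}$ after $k$ exact calls.

The closest lower bounds that we know concern matrix games, for which (1) computes best responses. Hazan and Koren [2016] show that games can be hard despite such an oracle, and Assos et al. [2023] bound the number of best responses in terms of threshold patterns in the payoffs. The map of a matrix game is skew-symmetric, however, so it satisfies no near-symmetry condition. We produce a long threshold pattern with a map that is almost symmetric at every point.

Several of our tools are borrowed. Revealing one coordinate per call goes back to Nemirovsky and Yudin. Hiding the coordinates at random follows Woodworth and Srebro [2016] and Carmon et al. [2020], and smoothing a hard instance by convolution follows Agarwal and Hazan [2018]. The fact that $(x-y)^Tf(y)$ is bounded above when $f$ is the gradient of a logarithmic barrier is standard in interior point theory (Nesterov and Nemirovskii [1994]).

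## 2. Algorithms Based on the Subproblem

This section specifies the maps and algorithms that we consider, and records the upper bounds.

### 2.1 The Degree of Asymmetry

For $\alpha\ge0$, call a matrix $M$ *$\alpha$-symmetric* if $S=M+M^T$ is positive semidefinite and

$$2u^T(M-M^T)v\le\alpha\,(u^TSu+v^TSv)\quad\text{for all }u,v.\tag{3}$$

These matrices form a closed convex cone that contains the identity. If $M$ is $\alpha$-symmetric, so is $P^TMP$ for every rectangular matrix $P$. A map is $\alpha$-symmetric if its Jacobian is $\alpha$-symmetric everywhere, or almost everywhere if the map is only Lipschitz. Such a map is monotone.

If $S$ is positive definite, then (3) says that the skew-symmetric matrix $K=S^{-1/2}(M-M^T)S^{-1/2}$ has norm at most $\alpha$. Moreover,

$$\|S^{-1}M^T\|_S=\tfrac12\|I-K\|_2=\tfrac12\big(1+\|K\|_2^2\big)^{1/2}.$$

Thus (2) holds whenever $\alpha<\sqrt3$, and the rows of Table 1 correspond to $\alpha=0$ and $\alpha>0$.

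### 2.2 The Class of Algorithms

An algorithm knows $C$ and learns about $f$ through *calls*. A call at $x\in C$ returns the entire solution set of (1). It also returns the value and all existing derivatives of $f$ at $x$ and at every point of that set. The algorithm may randomize and perform any computation between calls. It ends by returning a point of $C$.

Let $T_\alpha(\varepsilon)$ be the least $T$ with the following property. For every $n$ and every compact convex $C\subseteq R^n$ of Euclidean diameter at most one, some algorithm makes at most $T$ calls and, for every continuously differentiable $\alpha$-symmetric $f$ with $\|f\|_2\le1$ on $C$, returns a point satisfying $G(x)\le\varepsilon$ with probability at least $1/2$.

The two algorithms of the introduction need only one maximizer and the value of $f$ there.

<u>Contracting Ellipsoid and Subgradient Algorithms</u>

Step 0: Choose any $x^0\in C$, and let $k=0$.

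Step 1: Find a maximizer $y^k$ of (1) at $x^k$. Stop if $G(x^k)=0$.

Step 2: The contracting ellipsoid method sets $x^{k+1}=y^k$. The subgradient algorithm lets $x^{k+1}$ be the projection onto $C$ of $x^k-G(x^k)f(y^k)/\|f(y^k)\|_2^2$. Increase $k$ and repeat Step 1.

**Proposition 1**

Let $0<\varepsilon<1$ and $\lambda=\ln(1/\varepsilon)$. Then

(a) the subgradient algorithm gives $T_\alpha(\varepsilon)\le\lceil\varepsilon^{-2}\rceil$ for every $\alpha$; and

(b) the contracting ellipsoid method gives $T_0(\varepsilon)\le\lceil\frac12(\lambda+c)^2\rceil$, where $c=1+\ln(2+2\lambda)$.

**Proof**

(a) This is Polyak's [1969] argument. A solution $x^*$ satisfies $f(y^k)^T(x^k-x^*)\ge G(x^k)$, and hence

$$\|x^{k+1}-x^*\|_2^2\le\|x^k-x^*\|_2^2-G(x^k)^2.$$

The best of the first $T$ iterates therefore has gap at most $T^{-1/2}$.

(b) Here $f$ has a convex potential $F$ on $C$. Let $\Delta_k=F(x^k)-F(x^*)\le1$ and $G_k=G(x^k)$. Convexity gives $0\le\Delta_{k+1}\le\Delta_k-G_k$. By (1),

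$$\Delta_k=\int_0^1f\big(x^k+s(x^*-x^k)\big)^T(x^k-x^*)\,ds\le\int_0^1\min\{1,G_k/s\}\,ds=G_k\big(1+\ln(1/G_k)\big).$$

Suppose that $\Delta_T>\varepsilon$. For $k\le T$, put $a_k=\ln(1/\Delta_k)<\lambda$ and $R_k=\Delta_k/G_k$. Then $R_k\le1+a_k+\ln R_k$. Since $\ln R_k\le R_k/2$, we have $R_k\le2+2\lambda$, and so $R_k\le a_k+c$.

For $k<T$, it follows that $a_{k+1}\ge a_k+1/(a_k+c)$, and hence $(a_{k+1}+c)^2\ge(a_k+c)^2+2$. Thus $2T<(\lambda+c)^2$. For any $T$ violating this inequality, $G_T\le\Delta_T\le\varepsilon$. ∎

## 3. Chains and Their Embedding

In this section, we reduce the lower bounds to the construction of maps for which a call exposes only one new coordinate.

Let $Q=[0,1]^N$, write $t_{\le k}=(t_1,\dots,t_k)$, and let $e_k$ denote the $k$th unit vector. For $1\le k\le N$, let

$$Q_k=\{x\in Q:x_k=\dots=x_N=0\}.$$

Distances from points to sets are measured in the maximum norm.

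**Example 1**

A classical hard function for local methods is $F(t)=-\min_i(t_i+i\beta)$, with $\beta>0$ small. Its subgradients at a point of $Q_k$ involve only the first $k$ coordinates. But take $x=0$, and maximize $a^T(x-y)$ over $y\in Q$ and $a\in\partial F(y)$. The optimal value is one, and every maximizer has all of its coordinates at least $1-N\beta$. One subproblem therefore exposes every coordinate.

We must consequently control the maximizers as well. Let $A$ be a monotone point-to-set map on $Q$ with nonempty values and compact graph. Let $g$ be a measurable selection of $A$, and define

$$G_A(x)=\max\{a^T(x-y):y\in Q,\ a\in A(y)\}.$$

Suppose that $\|a\|_1\le L$ for all $a\in A(Q)$, where $L\ge1$, and let $0<\delta\le\min\{1,\gamma\}$. We call $A$ a *chain with parameters* $(N,\alpha,L,\gamma,\delta)$ if there are sets $K_k\subseteq[0,1]^k$, $1\le k\le N$, for which the following conditions hold.

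(i) The map $g$ is the almost everywhere limit of a uniformly bounded sequence of Lipschitz $\alpha$-symmetric maps on $Q$.

(ii) On $\{t\in Q:\operatorname{dist}(t_{\le k},K_k)<\delta\}$, the map $g$ agrees almost everywhere with a map of the form $(g^k(t_{\le k}),0)$, where $g^k$ takes values in $R^k$.

(iii) If $x\in Q_k$, then $x_{\le k}\in K_k$ and $G_A(x)\ge\gamma$. Moreover, $y_{\le k}\in K_k$ whenever $a^T(x-y)>G_A(x)-\delta$ for some $a\in A(y)$.

The *condition number* of a uniformly monotone map is the ratio of its Lipschitz constant to its modulus of monotonicity.

**Lemma 1**

Given a chain, there is a polytope $C$ containing $0$, of diameter at most $2\sqrt N$ and dimension $O(LN^3/\delta)$, and a finite family of maps on $C$ with the following properties.

(a) Each map is infinitely differentiable, uniformly monotone and $\alpha$-symmetric. It has norm at most $2L$ and condition number $O(L^4N^{3/2}/\delta^3)$, and it satisfies $G(0)\le G_A(0)+\delta$.

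(b) For every algorithm that makes fewer than $N$ calls, there is a map in the family for which the returned point satisfies $G(x)\ge\gamma-\delta/2$ with probability at least $9/10$.

In particular, $T_\alpha(\varepsilon)\ge N$ whenever $\varepsilon<\gamma/(8L\sqrt N)$.

**Proof**

*The family.* Put $\theta=\delta/(10L)$, $\mu=\theta/N$ and $n=N+\lceil20N^3/\theta\rceil$. Let $\xi\in Q$ have independent coordinates with a fixed smooth density that is compactly supported in $(0,1)$. Define

$$t^\xi=(1-\theta^2)t+\theta^2\xi,\qquad \hat g(t)=E\,g(t^\xi).$$

For $t\in Q$, we have $t^\xi\in Q$ and $\|t^\xi-t\|_\infty\le\theta^2$. Differentiating the density shows that $\hat g$ is smooth, with Lipschitz constant $O(L\sqrt N/\theta^2)$.

Averaging each map in (i) in the same way preserves $\alpha$-symmetry, because the $\alpha$-symmetric matrices form a closed convex cone. The Jacobians of these averages converge to $\nabla\hat g$, by differentiation of the density and dominated convergence. Hence $\hat g$ is $\alpha$-symmetric.

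Let

$$C=\Big\{x\in[0,1]^n:\sum_ix_i\le2N\Big\}.$$

For $x,y\in C$, we have $\|x-y\|_2^2\le\|x-y\|_1\le4N$. For each injection $\sigma:\{1,\dots,N\}\to\{1,\dots,n\}$, let $Px=(x_{\sigma(1)},\dots,x_{\sigma(N)})$ and

$$f_\sigma(x)=P^T\hat g(Px)+\mu x.$$

All of (a) except the bound on $G(0)$ now follows.

*The subproblem.* Fix $x\in C$ and put $s=Px$. Every maximizer of $(x-y)^Tf_\sigma(y)$ over $[0,1]^n$ has $y_i=x_i/2$ outside the range of $\sigma$, and therefore lies in $C$. We may thus solve (1) over $[0,1]^n$. The remaining coordinates $t=Py$ maximize

$$\Phi(t)=\hat g(t)^T(s-t)+\mu t^T(s-t)$$

over $Q$, and $G(x)\ge\max\Phi$, with equality if $x=0$.

Call $x$ *$k$-blind* if $s_j\le\theta$ for every $j\ge k$. Assume that this is so, and put $s^\circ=(s_1,\dots,s_{k-1},0,\dots,0)\in Q_k$. Since $\|s-s^\circ\|_\infty\le\theta$ and $|\mu t^T(s-t)|\le\theta$,

$$\big|\Phi(t)-E\,g(t^\xi)^T(s^\circ-t^\xi)\big|\le3L\theta\quad\text{for all }t\in Q.\tag{4}$$

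Taking $x=0$ completes the proof of (a).

Let $\bar y$ and $a\in A(\bar y)$ attain $G_A(s^\circ)$, and take $t=\bar y+\theta(s^\circ-\bar y)$. Monotonicity of $A$ at $\bar y$ and $t^\xi$ gives

$$g(t^\xi)^T(s^\circ-\bar y)\ge G_A(s^\circ)-2L\theta.$$

Because $G_A(s^\circ)\le L$, we obtain

$$\max\Phi\ge(1-\theta)\big(G_A(s^\circ)-2L\theta\big)-2L\theta\ge G_A(s^\circ)-5L\theta.\tag{5}$$

In particular, every $k$-blind point has $G(x)\ge\gamma-\delta/2$.

Now let $t$ be any maximizer of $\Phi$. By (4) and (5), some $\xi$ satisfies

$$g(t^\xi)^T(s^\circ-t^\xi)\ge G_A(s^\circ)-8L\theta>G_A(s^\circ)-\delta.$$

Condition (iii) gives $\operatorname{dist}(t_{\le k},K_k)\le\theta^2$, and also $\operatorname{dist}(s_{\le k},K_k)\le\theta$. Thus $x$ and every solution of (1) belong to the relatively open set

$$U=\big\{y\in[0,1]^n:\operatorname{dist}\big((y_{\sigma(1)},\dots,y_{\sigma(k)}),K_k\big)<\delta/2\big\}.$$

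By (ii), both $U$ and the restriction of $f_\sigma$ to $U$ are determined by $\sigma(1),\dots,\sigma(k)$. The solutions of (1) are exactly the maximizers over $U$. Hence the whole answer to a call at a $k$-blind point is a fixed function of $x$ and $\sigma(1),\dots,\sigma(k)$.

*The random embedding.* Choose $\sigma$ uniformly, and fix the algorithm's random choices. We may assume that it calls at $x^1,\dots,x^{N-1}$ and returns $x^N$.

On the event that $x^j$ is $j$-blind for all $j<k$, the point $x^k$ equals a fixed $C$-valued function of $\sigma(1),\dots,\sigma(k-1)$. At most $2N/\theta$ coordinates of any point of $C$ exceed $\theta$. Given $\sigma(1),\dots,\sigma(k-1)$, each later value of $\sigma$ is uniform on more than $n-N$ indices. The probability that blindness first fails at step $k$ is therefore at most

$$\frac{2N^2}{\theta(n-N)}\le\frac1{10N}.$$

Thus $x^N$ is $N$-blind with probability at least $9/10$. Averaging over the algorithm's random choices and then selecting $\sigma$ proves (b).

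Finally, scale $C$ by $1/(2\sqrt N)$ and the values of $f_\sigma$ by $1/(2L)$. This divides $G$ by $4L\sqrt N$ and preserves $\alpha$-symmetry. Since $\gamma-\delta/2\ge\gamma/2$, the last assertion follows. ∎

## 4. Nearly Symmetric Maps

This section proves the main result.

**Theorem 1**

For $0<\alpha\le1$ and $0<\varepsilon<1$,

$$T_\alpha(\varepsilon)\ge\frac1{288\,\varepsilon^2}\exp\left(-\frac{1040\sqrt{\ln(1/\varepsilon)}}{\alpha}\right)-1.$$

The bound holds even for infinitely differentiable, uniformly monotone maps on a polytope of dimension $O(\varepsilon^{-10})$. Consequently, $T_\alpha(\varepsilon)=\varepsilon^{-2+o(1)}$ as $\varepsilon\to0$, for every fixed $\alpha>0$.

We first describe the idea. We want a chain of length $N=2^d$ with $\gamma$ constant and $L=N^{o(1)}$. By Proposition 1, no gradient map can provide one. We use a weighted sum of gradients of logarithmic barriers. If the weights vary slowly on a logarithmic scale, the sum is almost symmetric, even though it has no potential.

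The weights perform a binary search for the first small coordinate of $t$. Each variable that the search reads needs its own barrier to supply curvature. We give each of these $d$ barriers weight $1/d$, so that together they add only a constant to the objective of (1). This costs a factor of $\sqrt d$ in the logarithmic scale. When the search has an unambiguous outcome $\ell$, we switch these barriers off and increase the weight associated with $\ell$. Smaller indices receive slightly larger weights, so the subproblem never prefers an index beyond the first undiscovered one.

### 4.1 Barriers with Slowly Varying Weights

**Lemma 2**

Let $0<\alpha\le1$. Let $\varphi_i$ be finitely many smooth functions on a neighborhood of $Q$, with each $e^{\varphi_i}$ concave, and let $q_i$ be Lipschitz functions. Suppose that, almost everywhere on $Q$,

$$\sum_i(u^T\nabla q_i)^2\le(\alpha/4)^2\sum_iq_i^2(u^T\nabla\varphi_i)^2\quad\text{for all }u.\tag{6}$$

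Then $-\sum_iq_i^2\nabla\varphi_i$ is $\alpha$-symmetric.

**Proof**

The Jacobian is $M=H+J$, where

$$H=-\sum_iq_i^2\nabla^2\varphi_i,\qquad J=-2\sum_iq_i\nabla\varphi_i\nabla q_i^T.$$

Concavity of $e^{\varphi_i}$ gives $u^THu\ge\sum_iq_i^2(u^T\nabla\varphi_i)^2$. By Cauchy's inequality and (6),

$$|u^TJv|\le(\alpha/2)(u^THu)^{1/2}(v^THv)^{1/2}.$$

Hence $S=M+M^T$ satisfies $u^TSu\ge(2-\alpha)u^THu\ge u^THu\ge0$. Since $H$ is symmetric,

$$|u^T(M-M^T)v|\le\alpha(u^TSu)^{1/2}(v^TSv)^{1/2},$$

which implies (3). ∎

### 4.2 The Search Map

Fix an integer $d\ge1$, and put

$$N=2^d,\qquad r=\frac{60\sqrt d}{\alpha},\qquad \Lambda=e^{5r},\qquad L=10\Lambda,\qquad \beta=\frac1{2LN^2}.$$

For $1\le j\le N$, define the concave piecewise linear functions

$$X_j(t)=\min_{i\le j}(t_i+i\beta),\qquad W_1=X_1,\qquad W_j=\min\{X_j,e^{-3r}X_{j-1}\}\quad(j\ge2).$$

On a neighborhood of $Q$ they satisfy

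$$X_1\ge\dots\ge X_N,\qquad0\le W_j\le X_j,\qquad W_j\le e^{-3r}X_{j-1}\quad(j\ge2).\tag{7}$$

Introduce the logarithmic variables and the gates

$$z_j=\frac{\ln(1+\Lambda X_j)}r,\qquad\zeta_j=\frac{\ln(1+\Lambda W_j)}r,\qquad h_j=\max\{0,\min\{\zeta_j,2-z_j\}\}.$$

Since $\zeta_j\le z_j$, we have $0\le h_j\le1$. The gates have the following property:

$$h_\ell>\tfrac14\quad\Longrightarrow\quad z_v>3\text{ for all }v<\ell,\ \text{ and }\ z_v<2\text{ for all }v\ge\ell.\tag{8}$$

Indeed, $h_\ell>1/4$ gives $z_\ell<2$ and $\Lambda W_\ell>e^{r/4}-1>1$. If $\ell\ge2$, then $\Lambda X_{\ell-1}>e^{3r}$ by (7). The ordering of the $X_j$ now proves (8).

Binary search for $\ell\in\{1,\dots,N\}$ asks $d$ questions of the form "is $\ell>v$?", beginning with $v=N/2$. Let $V(\ell)$ be the set of these $d$ thresholds. Define

$$\omega_v=\frac\pi2\min\{1,\max\{0,z_v-2\}\},\qquad
\psi_\ell=\prod_{v\in V(\ell),\,v<\ell}\sin\omega_v\prod_{v\in V(\ell),\,v\ge\ell}\cos\omega_v.$$

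Thus $\psi_\ell^2$ is the probability of reaching $\ell$ when question $v$ is answered "yes" with probability $\sin^2\omega_v$. In particular, $\sum_\ell\psi_\ell^2=1$. By (8), $\psi_\ell=1$ whenever $h_\ell>1/4$.

Let $b_\ell=1+(N-\ell)/(4N)$, which lies in $[1,5/4]$, and write $s_+=\max\{s,0\}$. The *search map* is

$$g=-r\sum_{\ell=1}^N\psi_\ell^2\Big[b_\ell(1+h_\ell)^2(\nabla z_\ell+\nabla\zeta_\ell)+\frac{(1-2h_\ell)_+^2}{d}\sum_{v\in V(\ell)}\nabla z_v\Big].\tag{9}$$

It is defined on the open set $Q^\circ$ of interior points of $Q$ near which all $X_j$ and $W_j$ are affine. This set has full measure in $Q$. Let the graph of $A$ be the closure of the graph of $g$, and extend $g$ to any selection of $A$.

The coefficients inside the $\ell$th bracket of (9) sum to at most $\chi(h_\ell)$, where

$$\chi(h)=\tfrac52(1+h)^2+(1-2h)_+^2.$$

This function is convex, so

$$\chi\le10\text{ on }[0,1],\qquad\chi\le6.4\text{ on }[0,3/5].\tag{10}$$

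The vectors $r\nabla z_j$ and $r\nabla\zeta_j$ are nonnegative and have $1$-norm at most $\Lambda$. Hence every $a\in A(Q)$ satisfies $a\le0$ and $\|a\|_1\le L$.

### 4.3 The Asymmetry of the Search Map

**Lemma 3**

The search map satisfies condition (i), and $A$ is monotone.

**Proof**

Convolve all $X_j$ and $W_j$ with the same smooth probability density of radius less than $\beta$. The resulting functions are smooth and concave. They still satisfy the linear inequalities (7), and hence (8). When we use them in (9), we obtain Lipschitz maps bounded by $L$ that converge to $g$ on $Q^\circ$ as the radius tends to zero.

It suffices to prove that these maps are $\alpha$-symmetric. Monotonicity then passes to $g$ on $Q^\circ$ and to the closure of its graph.

We apply Lemma 2. For each $\ell$, the functions $rz_\ell$ and $r\zeta_\ell$ occur in (9) with

$$q=\psi_\ell\sqrt{b_\ell}\,(1+h_\ell),$$

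and the $d$ functions $rz_v$, $v\in V(\ell)$, occur with

$$q=\psi_\ell(1-2h_\ell)_+/\sqrt d.$$

Fix a point at which all $\omega_v$, $h_\ell$ and $(1-2h_\ell)_+$ are differentiable. Let a dot denote differentiation in a direction $u$, and put

$$E_1=\sum_\ell\psi_\ell^2(\dot z_\ell^2+\dot\zeta_\ell^2),\qquad
E_2=\sum_\ell\psi_\ell^2\sum_{v\in V(\ell),\ 2\le z_v\le3}\dot z_v^2.$$

If some $z_v$ lies in $[2,3]$, then (8) shows that $(1-2h_\ell)_+^2\ge1/4$ for every $\ell$. Therefore

$$\sum_iq_i^2\dot\varphi_i^2\ge r^2\Big(E_1+\frac{E_2}{4d}\Big).\tag{11}$$

Next, split the unit vector $\psi$ at the first question. It has the form $(\cos\omega\,\psi',\sin\omega\,\psi'')$, where $\psi'$ and $\psi''$ are the unit vectors of the two subtrees. A unit vector is orthogonal to its derivative, so

$$\|\dot\psi\|_2^2=\dot\omega^2+\cos^2\omega\,\|\dot\psi'\|_2^2+\sin^2\omega\,\|\dot\psi''\|_2^2.$$

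Induction on $d$ gives

$$\sum_\ell\dot\psi_\ell^2=\sum_\ell\psi_\ell^2\sum_{v\in V(\ell)}\dot\omega_v^2\le\frac{\pi^2}4E_2.$$

Also, $\dot h_\ell^2\le\dot z_\ell^2+\dot\zeta_\ell^2$.

For a given $\ell$, the two coefficients of the first kind contribute at most $5(4\dot\psi_\ell^2+\psi_\ell^2\dot h_\ell^2)$ to $\sum_i\dot q_i^2$. The $d$ coefficients of the second kind together contribute at most $2(\dot\psi_\ell^2+4\psi_\ell^2\dot h_\ell^2)$. Consequently,

$$\sum_i\dot q_i^2\le22\cdot\frac{\pi^2}4E_2+13E_1\le220\,d\Big(E_1+\frac{E_2}{4d}\Big).$$

Since $(\alpha/4)^2r^2=225d$, this inequality and (11) prove (6). ∎

### 4.4 The Solutions of the Subproblem

**Lemma 4**

The map $A$ is a chain with parameters $(N,\alpha,L,7,\beta)$, and $G_A(0)\le10$.

**Proof**

The gate $h_\ell$ depends only on $t_{\le\ell}$, so we may define

$$K_k=\{t_{\le k}\in[0,1]^k:\ t_k=0,\ \text{or }h_\ell\ge3/5\text{ for some }\ell\le k\}.$$

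*Condition (ii).* Each gate is $\Lambda$-Lipschitz in the maximum norm, and $\Lambda\beta<1/10$. If $\operatorname{dist}(t_{\le k},K_k)<\beta$, then either $t_k<\beta$, or $h_\ell>1/2$ for some $\ell\le k$. Both alternatives are open conditions on $t_{\le k}$.

In the first case, $X_j=X_k$ and $W_j=e^{-3r}X_k$ for all $j>k$. In the second case, (9) reduces to

$$g=-rb_\ell(1+h_\ell)^2(\nabla z_\ell+\nabla\zeta_\ell).$$

In either case, every function that occurs depends only on $t_{\le k}$. This proves (ii).

*An upper bound on the objective.* For $y\in Q$, let $y'=y+\beta(1,2,\dots,N)$. On $Q^\circ$, we have $\nabla X_j(y)^Ty'=X_j(y)$ and $\nabla W_j(y)^Ty'=W_j(y)$. Thus $-g(y)^Ty'$ equals

$$m(y)=\sum_\ell\psi_\ell^2\Big[b_\ell(1+h_\ell)^2(2-e^{-rz_\ell}-e^{-r\zeta_\ell})+\frac{(1-2h_\ell)_+^2}d\sum_{v\in V(\ell)}(1-e^{-rz_v})\Big].$$

The function $m$ is continuous on $Q$. Because the values of $A$ are nonpositive,

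$$a^T(x-y)\le-a^Ty'=m(y)\quad\text{for all }x,y\in Q\text{ and }a\in A(y).\tag{12}$$

By (10), $m\le10$, which gives $G_A(0)\le10$.

Let $s^*$ attain

$$m^*=\max_{0\le s\le2}2\big(1+\min\{s,2-s\}\big)^2(1-e^{-rs}).$$

Taking $s=1$ shows that $m^*>7.9$. It follows that $\min\{s^*,2-s^*\}>3/5$.

If $m(y)>6.4$, then (10) shows that $h_\ell(y)>3/5$ for some $\ell$. For this index, $\psi_\ell=1$, $\zeta_\ell\le z_\ell<2$, and $h_\ell\le\min\{z_\ell,2-z_\ell\}$. Hence

$$m(y)>6.4\quad\Longrightarrow\quad h_\ell(y)>3/5\ \text{ and }\ m(y)\le b_\ell m^*\quad\text{for some }\ell.\tag{13}$$

*Condition (iii).* Let $x\in Q_k$. Then $x_k=0$, so $x_{\le k}\in K_k$. Define $\bar y$ by

$$\bar y_i=1\ \ (i<k),\qquad\bar y_k=\frac{e^{rs^*}-1}\Lambda-k\beta,\qquad\bar y_i=0\ \ (i>k).$$

Since $N\beta<1/\Lambda<\bar y_k+k\beta<e^{-3r}$, this point lies in $Q$, and $X_k=W_k=t_k+k\beta$ near it. At $\bar y$, we have $z_k=\zeta_k=s^*$ and $h_k>3/5$. Therefore $m(\bar y)=b_km^*$, and $A(\bar y)$ consists of one vector $a$, a negative multiple of $e_k$. It follows that

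$$G_A(x)\ge a^T(x-\bar y)=b_km^*-\|a\|_1k\beta\ge b_km^*-\frac1{2N}>7.$$

Suppose now that $y$ and an element of $A(y)$ give an objective value greater than $G_A(x)-\beta$. By (12),

$$m(y)>b_km^*-1/N>6.4.$$

Let $\ell$ be given by (13). If $\ell>k$, then $b_\ell m^*\le b_km^*-m^*/(4N)<b_km^*-1/N$, a contradiction. Thus $\ell\le k$, and $y_{\le k}\in K_k$. Lemma 3 supplies the remaining requirements. ∎

### 4.5 The Lower Bound

**Proof of Theorem 1**

By Lemmas 1 and 4, $T_\alpha(\varepsilon)\ge2^d$ whenever $d\ge1$ and

$$12\cdot2^{d/2}\exp(300\sqrt d/\alpha)\le1/\varepsilon.\tag{14}$$

Put $\lambda=\ln(1/\varepsilon)$ and $Z=\varepsilon^{-2}\exp(-1040\sqrt\lambda/\alpha)/144$. The asserted bound is $Z/2-1$, which is trivial if $Z<2$.

Otherwise, take $d=\lfloor\log_2Z\rfloor$. Then $d\le3\lambda$, so $300\sqrt d\le520\sqrt\lambda$, and (14) holds. Hence $T_\alpha(\varepsilon)\ge2^d>Z/2$.

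By (14), $L^2N\le\varepsilon^{-2}$, so the dimension in Lemma 1 is $O(L^2N^5)=O(\varepsilon^{-10})$. The last assertion follows from Proposition 1(a), since $T_\alpha$ is nondecreasing in $\alpha$. ∎

For an affine map satisfying (2), the contraction factor in $S$ norm does not depend on the condition number. The next result shows that, for nonlinear maps, no algorithm in our class has even a polylogarithmic dependence on it.

**Corollary 1**

Fix $0<\alpha\le1$, and let $\kappa$ be sufficiently large. There is a polytope $C$ containing $0$ with the following property. For every algorithm that makes fewer than $\frac12\kappa^{1/8}$ calls, there is an infinitely differentiable $\alpha$-symmetric map on $C$, with condition number at most $\kappa$, for which the returned point satisfies $G(x)>\frac12G(0)$ with probability at least $9/10$.

**Proof**

Let $N$ be the largest power of two not exceeding $\kappa^{1/8}$, and apply Lemmas 1 and 4. For fixed $\alpha$, we have $L=N^{o(1)}$. The condition number is therefore $O(L^7N^{15/2})$, which is at most $N^8$ for large $N$. Every map in the family has $G(0)\le11$. For one of them, the returned point has $G(x)>6$ with probability at least $9/10$. ∎

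## 5. Symmetric Maps

In this section, we show that no algorithm in our class improves on the leading term of Proposition 1(b).

**Theorem 2**

As $\varepsilon\to0$,

$$T_0(\varepsilon)=\big(\tfrac12+o(1)\big)\ln^2(1/\varepsilon).$$

The lower bound holds even for gradients of infinitely differentiable, strongly convex functions on polytopes.

The proof of Proposition 1 suggests the shape of a worst case. When the gap is $w$, the potential should fall by about $w$ per call and should lie about $w\ln(1/w)$ above its minimum. We therefore take the maximum of logarithmic pieces placed at decreasing heights. This alone is not enough, because an algorithm could return to an old piece, whose weight is large, and draw the maximizer far down it. We add a common function $B$ to the arguments of all the pieces. It makes the top of the current piece more attractive than the deep part of any old one.

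**Proof**

*The potential.* Fix $0<\eta\le1/10$ and $c>(1+5\eta)/(1-\eta)^2$. For $j\ge1$, let

$$w_j=\exp\big(-\sqrt{2c(j+j_0)}\big),\qquad D_j=(1+5\eta)\sum_{i\ge j}w_i.$$

As $j+j_0\to\infty$, we have $\ln(w_j/w_{j+1})\sim c/\ln(1/w_j)$. Comparison with an integral gives

$$\sum_{i\ge j}w_i\le w_j\Big(1+\frac{1+\ln(1/w_j)}c\Big).$$

We can therefore fix $j_0$ so large that, for every $j\ge1$,

$$\tfrac12w_j\le w_{j+1}\le(1-3w_j^\eta)w_j\le(1-3w_j)w_j,\qquad D_j\le(1-\eta)^2w_j\ln(1/w_j).\tag{15}$$

Put $v_j=(1-\eta)w_j$, and define the increasing, convex, continuously differentiable functions

$$\Psi_j(u)=\begin{cases}D_j+u,&u\ge0,\\ D_j-v_j\ln(1-u/v_j),&u<0.\end{cases}$$

For $t\in R^N$, let

$$B(t)=\max_{i\le N}w_i(1-t_i),\qquad u_j(t)=B(t)+2\eta^2w_j-t_j,$$

$$F(t)=\eta^2B(t)+\max_{j\le N}\Psi_j(u_j(t)).$$

The function $F$ is convex. Let $A$ be the restriction of $\partial F$ to $Q$. Its values have $1$-norm at most $1+(1+\eta^2)w_1\le2$. Smoothing $F$ by convolution verifies (i) with $\alpha=0$.

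Write $B_k(t)=\max_{i\le k}w_i(1-t_i)$. Let $\Omega_k$ be the relatively open set of points $t_{\le k}\in[0,1]^k$ that satisfy

$$B_k>w_{k+1},\qquad\max_{j\le k}\Psi_j(B_k+2\eta^2w_j-t_j)>D_{k+1}+B_k+2\eta^2w_{k+1}.\tag{16}$$

On $\Omega_k\times[0,1]^{N-k}$, we have $B=B_k$, and no piece with index greater than $k$ is active. Thus $F$ depends only on $t_{\le k}$ there.

Fix $x\in Q_k$. Taking $j=k$ in (16) shows that $x_{\le k}\in\Omega_k$. We will prove the same for every maximizer in the definition of $G_A(x)$.

*A lower bound on the gap.* Set

$$\bar y_k=\frac{(1+2\eta^2)w_k}{1+w_k},\qquad b=w_k(1-\bar y_k).$$

Then $\bar y_k=b+2\eta^2w_k$. Since $0<\bar y_k<3w_k$, (15) gives $w_{k+1}<b<w_k$. Let $\bar y_l=1-b/w_l$ for $l<k$, and $\bar y_l=0$ for $l>k$. Then $B(\bar y)=b$, every index $l\le k$ is active in $B$, and $u_k(\bar y)=0$.

For $l<k$, (15) gives $\bar y_l\ge3w_l^\eta$, so $u_l(\bar y)\le-w_l^\eta$. Hence

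$$\Psi_l(u_l(\bar y))\le D_l-(1-\eta)^2w_l\ln(1/w_l)\le0.$$

For $l>k$,

$$\Psi_l(u_l(\bar y))\le D_{k+1}+(1+2\eta^2)w_k<D_k.$$

Piece $k$ is therefore active at $\bar y$, with slope one.

Since $x_k=0$, some $i\le k$ satisfies $B(x)=w_i(1-x_i)$. The vector $a=-(1+\eta^2)w_ie_i-e_k$ belongs to $\partial F(\bar y)$, and so

$$G_A(x)\ge(1+\eta^2)(B(x)-b)+\bar y_k\ge(1+\eta^2)B(x)+\eta^2w_k.\tag{17}$$

In particular, $G_A(x)\ge w_N$.

*The maximizers.* Let $y$ and $a\in A(y)$ attain $G_A(x)$. By the subdifferential formula for a maximum and the convexity of $B$, some piece $j$ active at $y$ satisfies

$$G_A(x)\le\eta^2\big(B(x)-B(y)\big)+\tau\big(B(x)-B(y)+y_j-x_j\big),\tag{18}$$

where $\tau=\Psi_j'(u_j(y))\in(0,1]$. The definition of $\Psi_j$ gives $-\tau u_j(y)\le(1-\tau)v_j$, and hence

$$\tau y_j\le\tau B(y)+2\eta^2w_j+(1-\tau)v_j.\tag{19}$$

Let $p=w_j(1-x_j)$, so that $0\le p\le\min\{B(x),w_j\}$. Since $y_j-x_j\le y_j(1-x_j)$ and $B(y)\ge0$, inequality (19) yields

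$$\tau(y_j-x_j)\le\tau B(y)+\big[2\eta^2+(1-\tau)(1-\eta)\big]p.$$

Substituting in (18) and using $(1-\tau)p\le(1-\tau)B(x)$, we obtain

$$G_A(x)\le(1+\eta^2)B(x)-\eta^2B(y)+\big[2\eta^2-\eta(1-\tau)\big]p.$$

Comparison with (17) gives $\eta(B(y)+w_k)\le[2\eta-(1-\tau)]p$. Therefore

$$\tau>1-2\eta,\qquad B(y)\le2w_j-w_k.\tag{20}$$

By (19) and (20), $y_j<3w_j$. Thus

$$B(y)\ge w_j(1-y_j)>w_j(1-3w_j)\ge w_{j+1}.\tag{21}$$

Together, (20) and (21) imply $w_k<w_j(1+3w_j)$. If $j>k$, the right side is at most $w_k(1-3w_k)(1+3w_k)<w_k$. Hence $j\le k$. Now (21) proves the first inequality of (16), and $B(y)=B_k(y)$.

For the second inequality, observe that

$$\Psi_j(u_j(y))\ge D_j+v_j\ln\tau\ge D_j-3\eta w_j.$$

Since $w_i-w_{i+1}\le w_{i+1}$, we have $2w_j-w_k\le\sum_{i=j}^kw_i$. By (20),

$$D_j-D_{k+1}\ge B(y)+5\eta w_j.$$

It follows that $\Psi_j(u_j(y))\ge D_{k+1}+B(y)+2\eta w_j$, which exceeds the right side of the second inequality in (16). Thus $y_{\le k}\in\Omega_k$.

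*The chain.* As $x$ ranges over $Q_k$, the points $x_{\le k}$ and the projections $y_{\le k}$ of all maximizers form a compact subset of $\Omega_k$. Choose $\delta_0>0$ so that, for each $k$, the $2\delta_0$-neighborhood of this set in $[0,1]^k$ lies in $\Omega_k$. Let $K_k$ be its open $\delta_0$-neighborhood.

The continuous function $G_A(x)-a^T(x-y)$ is positive on the compact set of triples with $x\in Q_k$, $a\in A(y)$ and $y_{\le k}\notin K_k$. Conditions (ii) and (iii) therefore hold for all sufficiently small $\delta>0$. Hence $A$ is a chain with parameters $(N,0,2,w_N,\delta)$.

By Lemma 1, $T_0(\varepsilon)\ge N$ whenever

$$\sqrt{2c(N+j_0)}+\ln(16\sqrt N)<\ln(1/\varepsilon).$$

Thus $\liminf_{\varepsilon\to0}T_0(\varepsilon)/\ln^2(1/\varepsilon)\ge1/(2c)$. Letting $\eta\to0$ and $c\to1$ proves the lower bound. The maps supplied by Lemma 1 are smooth, symmetric and uniformly monotone, so they are gradients of strongly convex functions. Proposition 1(b) gives the matching upper bound. ∎

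## 6. Conclusion

For affine maps, and locally for smooth maps, Hammond and Magnanti's contraction factor changes continuously with the degree of asymmetry. The global, dimension-free complexity of their subproblem for bounded nonlinear maps behaves differently. With exact symmetry, the contracting ellipsoid method is optimal, including its leading constant. With any fixed positive asymmetry, no algorithm in the class of Section 2.2 improves on the exponent of the subgradient algorithm. Replacing the right side of (2) by any constant greater than $1/2$ does not change this conclusion.

These results concern calls at feasible points, in a dimension that grows as $\varepsilon$ decreases. We have not determined whether the subpolynomial factor in Theorem 1 is necessary, and we do not claim that the exponent $1/8$ in Corollary 1 is best possible.

## REFERENCES

Agarwal, N. and E. Hazan [2018]. "Lower Bounds for Higher-Order Convex Optimization," Proceedings of the 31st Conference on Learning Theory.

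Assos, A., I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson [2023]. "Online Learning and Solving Infinite Games with an ERM Oracle," arXiv:2307.01689.

Auslender, A. [1976]. Optimisation: Méthodes Numériques, Masson, Paris.

Carmon, Y., J.C. Duchi, O. Hinder and A. Sidford [2020]. "Lower Bounds for Finding Stationary Points I," Mathematical Programming 184, 71-120.

Díaz Millán, R. [2026]. "A Projection-Free Algorithm for Variational Inequalities in Hilbert Spaces with Strong Convergence," arXiv:2606.17640.

Hammond, J.H. and T.L. Magnanti [1987]. "A Contracting Ellipsoid Method for Variational Inequality Problems," Working Paper OR 160-87, Operations Research Center, M.I.T., Cambridge, MA.

Hazan, E. and T. Koren [2016]. "The Computational Power of Optimization in Online Learning," Proceedings of the 48th ACM Symposium on Theory of Computing.

Jiang, R. and T. Yoon [2026]. "Anchored Extra-Proximal Methods: Optimal Higher-Order Methods for Monotone Inclusion Problems," arXiv:2609.30212.

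Nemirovsky, A.S. and D.B. Yudin [1983]. Problem Complexity and Method Efficiency in Optimization, John Wiley & Sons, New York, NY.

Nesterov, Y. and A. Nemirovskii [1994]. Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, PA.

Polyak, B.T. [1969]. "Minimization of Unsmooth Functionals," U.S.S.R. Computational Mathematics and Mathematical Physics 9, 14-29.

Woodworth, B. and N. Srebro [2016]. "Tight Complexity Bounds for Optimizing Composite Objectives," Advances in Neural Information Processing Systems 29.
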